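# Removable Sets for the Two-Point Formula of Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract** Hantoute and Nguyen recovered the values of a maximal monotone operator, up to the normal cone to its domain, from convex combinations of two limits of nearby values. We study how many nearby points can be discarded in this formula. For operators on $\mathbb R^n$ whose domains have nonempty interior, discarding a set of topological codimension $c\ge1$ raises the number of limits needed, in the worst case, to exactly $\lfloor n/c\rfloor+1$. Two limits still suffice if the discarded set, together with the reference point, embeds in $\mathbb R^{n-1}$. For sets modelled topologically on a cone over a finite complex, this condition is exact when $n\le4$; in $\mathbb R^4$, cones over a graph can always be discarded if and only if the graph is planar. In Hilbert spaces, two limits suffice whenever the discarded set is finite-dimensional and the domain is not, whereas discarding a compact set may leave no norm limit at all.

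**Keywords** Maximal monotone operators · Removable sets · Topological dimension · Borsuk–Ulam theorem · Prox-regular sets

**Mathematics Subject Classification** 47H05 · 49J52 · 52A35 · 55M10

## 1 Introduction

Let $A$ be a maximal monotone operator on a Hilbert space $H$. Extending a result of [7] on convex functions, Hantoute and Nguyen [10, Theorems 3.1 and 3.3] proved that

$$\operatorname{bd}(Ax)=\operatorname*{Limsup}_{y\to x,\ y\ne x}Ay \tag{1.1}$$

and, when this set is nonempty, that

$$Ax=\mathrm N_{\operatorname{cl}(\operatorname{dom}A)}(x)+\operatorname{co}_2\Big\{\operatorname*{Limsup}_{y\to x,\ y\ne x}Ay\Big\}. \tag{1.2}$$

Here the limits are taken in norm, and $\operatorname{co}_m$ denotes the set of convex combinations of at most $m$ elements. Thus two limits are enough if only the point $x$ is discarded. At the other extreme, Rockafellar's formula [16, Theorem 25.6] discards all the points where a convex function on $\mathbb R^n$ is not differentiable, and may need $n+1$ limits.

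Our purpose is to find out how much more can be discarded in (1.2), and how many limits are needed beyond that. Given $S\subset H$, we set

$$L_S(x):=\operatorname*{Limsup}_{y\to x,\ y\notin S\cup\{x\}}Ay$$

and consider the formula

$$Ax=\mathrm N_{\operatorname{cl}(\operatorname{dom}A)}(x)+\operatorname{co}_mL_S(x). \tag{$F_m$}$$

Suppose first that $H=\mathbb R^n$, that $\operatorname{dom}A$ has nonempty interior, and that $S$ has topological dimension at most $n-c$, where $1\le c\le n$. We show that $(F_m)$ holds outside a set of Hausdorff codimension at least $mc$, and that it holds everywhere when

$$m\ge\lfloor n/c\rfloor+1 .$$

Both bounds are attained by polyhedral convex functions, for all $n$ and $c$ (Corollary 3.1). In particular, (1.2) survives the removal of every set of dimension $k$ exactly when $k<n/2$.

Above this threshold the shape of $S$ matters. Under the same assumption on $A$, we prove that $(F_2)$ holds whenever $S\cup\{x\}$ embeds topologically in $\mathbb R^{n-1}$ (Theorem 3.3). So a whole topological hypersurface through $x$ can be discarded. For sets modelled on a cone over a finite complex, in the sense of Definition 4.1, the embedding condition is also necessary if $n\le4$ or if the complex has at most $n+1$ vertices (Theorem 4.1). For cones over graphs in $\mathbb R^4$, the obstructions to the two-point formula are precisely Kuratowski's graphs $K_5$ and $K_{3,3}$. For general complexes, necessity fails when $n=5$ (Example 4.1).

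If the affine hull of $\operatorname{dom}A$ is infinite-dimensional, $(F_2)$ holds for every $S$ of finite topological dimension. On the other hand, we give a Lipschitz convex function on $\ell^2$ and a compact union $S$ of finite-dimensional balls for which $L_S(0)$ is empty.

The formulas of [10] have been extended to classes of Banach spaces in [15,19], still with only the reference point discarded. Arbitrary dense sets of nearby points are allowed in [4,18], under interiority assumptions and with weak\* limits and closed convex hulls. The example just mentioned shows that norm limits cannot be used there.

When $S$ is the singular set of a semiconvex function, our question is related to the propagation of singularities. Ambrosio, Cannarsa and Soner [3] connected the number of limiting gradients needed to generate a subdifferential with tangent cones to singular sets. Albano and Cannarsa [1] produced Lipschitz singular sets from boundary subgradients that are not limiting gradients, and Lemma 3.1 and Theorem 3.1 below are versions of their idea for monotone operators. Our main step, Lemma 3.2, assembles this local information over all directions into a single continuous map.

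The number $\lfloor n/c\rfloor+1$ also occurs in the Carathéodory-type theorem for faces of convex sets (see [12]). For polytopes, that theorem corresponds to taking a support function and a skeleton of its normal fan. Our use of tuples with zero sum follows Dobbins [8], and the passage from antipodal maps to non-embeddability is the method of van Kampen and Flores (see [14]).

Section 2 fixes the notation. Section 3 contains the representation theorems and the examples showing their sharpness. Cones over complexes are treated in Sect. 4, and normal cones to prox-regular sets in Sect. 5.

## 2 Notations and Preliminary Results

Throughout, $H$ is a real Hilbert space, $\mathrm B(x,\varepsilon)$ is a closed ball, and $\mathbb S^l$ is the $l$-dimensional sphere. The set $L_S(x)$ consists of the norm limits of sequences $y_i^*\in Ay_i$ with $y_i\to x$ and $y_i\notin S\cup\{x\}$. It is closed, and it depends only on the part of $S$ near $x$. We put $\operatorname{co}_m\emptyset:=\emptyset$ and abbreviate

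$$\mathrm N(x):=\mathrm N_{\operatorname{cl}(\operatorname{dom}A)}(x),\qquad S_\varepsilon:=(S\cup\{x\})\cap\mathrm B(x,\varepsilon).$$

The dimension of the affine hull of a set $M$, possibly infinite, is denoted by $\operatorname{adim}M$.

A maximal monotone operator $A$ has a closed graph and convex values. By [10, Lemma 3.2], for every $x^*\in Ax$,

$$\mathrm N(x)=\{v\in H: x^*+tv\in Ax\ \text{ for all }t\ge0\}. \tag{2.1}$$

Hence the inclusion "$\supset$" in $(F_m)$ always holds. By Minty's theorem (see [5]), the resolvent $J:=(\mathrm{Id}+A)^{-1}$ is single-valued and defined on all of $H$. It satisfies

$$\langle Jz-Jz',z-z'\rangle\ge\|Jz-Jz'\|^2, \tag{2.2}$$

so it is continuous, and $Jz=x$ if and only if $z-x\in Ax$.

For a compact metric space $Y$, $\dim Y$ is its covering dimension. For an arbitrary $S\subset H$, we let $\dim S$ be the supremum of the dimensions of its compact subsets. This number does not exceed the Hausdorff dimension of $S$, and a set $S\subset\mathbb R^n$ satisfies $\dim S\le n-1$ if and only if it has empty interior [11, Chaps. IV and VII].

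**Lemma 2.1** ([11, Chaps. III and VI]) *Let $Y$ be a nonempty compact metric space.*

(i) *If $Y$ is a countable union of closed sets of dimension at most $k$, then $\dim Y\le k$.*

(ii) *$\dim Y^m\le m\dim Y$ for every $m\ge1$.*

(iii) *If $\dim Y<q$, every continuous map $Y\to\mathbb R^q$ is a uniform limit of continuous maps $Y\to\mathbb R^q\setminus\{0\}$.*

We use Brouwer's theorem in the following form: a continuous map $\Phi$ from the unit ball of $\mathbb R^q$ to $\mathbb R^q$ has a zero if $\langle\Phi(v),v\rangle>0$ on the unit sphere. We also use the Borsuk–Ulam theorem [14]: every continuous map $\mathbb S^q\to\mathbb R^q$ takes equal values at some pair of antipodal points.

## 3 Removable Sets for Maximal Monotone Operators

In this section $A:H\rightrightarrows H$ is maximal monotone, $x\in\operatorname{dom}A$, and $S\subset H$ is arbitrary. We begin with formula (1.1).

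**Lemma 3.1** *If $x^*\in Ax\setminus L_S(x)$ and $\varepsilon>0$, then $J$ maps a neighborhood of $x+x^*$ into $S_\varepsilon$.*

*Proof* Otherwise there are $z_i\to x+x^*$ with $y_i:=Jz_i\notin S_\varepsilon$. Since $y_i\to x$, we have $y_i\notin S\cup\{x\}$ for large $i$. But $z_i-y_i\in Ay_i$ and $z_i-y_i\to x^*$, so $x^*\in L_S(x)$. □

**Theorem 3.1** *If $S\cup\{x\}$ contains no arc with endpoint $x$, then $\operatorname{bd}(Ax)=L_S(x)$.*

*Proof* The inclusion "$\supset$" follows from (1.1). Suppose that $x^*\in\operatorname{bd}(Ax)\setminus L_S(x)$. By Lemma 3.1, $J$ maps a ball centered at $x+x^*$ into $S\cup\{x\}$. This ball contains a point $z\notin x+Ax$. The restriction of $J$ to the segment $[x+x^*,z]$ is a path in $S\cup\{x\}$ from $x$ to $Jz\neq x$, and its image contains an arc joining these two points. □

One arc is enough to destroy (1.1).

*Example 3.1* Let $e\ne0$, let $S:=\mathbb R_+e$, and let $A$ be the subdifferential of the distance function to $S$. Then $A0=\{z:\|z\|\le1,\ \langle z,e\rangle\le0\}$, so $0\in\operatorname{bd}(A0)$. All subgradients at points outside $S$ have norm one. Hence $0\notin L_S(0)$.

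Formula (1.2) is far more robust, because its failure forces $S$ to contain much more than an arc.

**Lemma 3.2** *Let $m,d\ge1$ be integers with $d\le\operatorname{adim}(\operatorname{dom}A)$, and let $\varepsilon>0$. Suppose that $(F_m)$ fails at $x$. Then there are subspaces $E\subset V\subset H$, with $\dim V=d$ and $\dim E\le\operatorname{adim}(Ax)$, and a continuous map $g:V\to S_\varepsilon$ such that*

$$\sum_{i=1}^m\langle g(v_i)-x,v_i\rangle>0 \tag{3.1}$$

*for every unit vector $(v_1,\dots,v_m)$ of the Euclidean space*

$$Z:=\{(v_1,\dots,v_m)\in V^m:\ v_1+\dots+v_m\perp E\}.$$

*Proof* Choose $x^*\in Ax$ outside the right-hand side of $(F_m)$. After translating the graph of $A$ and the set $S$, we may assume that $x=x^*=0$. Write $C:=A0$, $N:=\mathrm N(0)$ and $L:=L_S(0)$. Then

$$0\in C=J^{-1}(0),\qquad N\cup L\subset C,\qquad 0\notin N+\operatorname{co}_mL. \tag{3.2}$$

In particular, $0\notin L$. Let $V$ be a $d$-dimensional subspace of $\operatorname{span}(\operatorname{dom}A)$, and put

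$$E:=V\cap\operatorname{span}C,\qquad\Gamma:=V\cap(N\cup\mathbb R_+L).$$

The set $\Gamma$ is a cone, not necessarily convex, and $0\in\Gamma\subset E$.

We first check that $\Gamma$ is closed. Since $N$ is closed, it suffices to consider a limit $\theta=\lim_i p_i/\|p_i\|$ with $p_i\in L\cap V$. If $(p_i)$ has a bounded subsequence, it has a cluster point $p\in L$. Then $p\ne0$ and $\theta=p/\|p\|\in\Gamma$. Otherwise, for each $t\ge0$, convexity gives $tp_i/\|p_i\|\in C$ for large $i$. Thus $t\theta\in C$ for all $t\ge0$, and $\theta\in N$ by (2.1).

Next we show that

$$Z\cap\Gamma^m=\{0\}. \tag{3.3}$$

Let $(v_i)\in Z\cap\Gamma^m$. The sum of the $v_i$ lies in $E\cap E^\perp$, so it vanishes. Suppose that $I:=\{i:v_i\notin N\}$ is nonempty. For $i\in I$ write $v_i=t_ip_i$ with $t_i>0$ and $p_i\in L$. Dividing the equality $\sum_iv_i=0$ by $\sum_{i\in I}t_i$ gives $0\in N+\operatorname{co}_mL$, contrary to (3.2). Hence every $v_i$ lies in $N$, and so does $-v_i=\sum_{j\ne i}v_j$. It follows that $v_i\perp\operatorname{dom}A$. Since $v_i\in V$, we get $v_i=0$.

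By (3.3) and compactness, there is $\eta>0$ such that every unit vector of $Z$ has a component $v_i$ with $\operatorname{dist}(v_i,\Gamma)\ge\eta$. Let $\Theta$ be the unit sphere of $V$, and set

$$D:=\{\theta\in\Theta:\operatorname{dist}(\theta,\Gamma)\ge\eta\},\qquad W:=\operatorname{int}J^{-1}(S_\varepsilon).$$

The set $D$ is compact, and $0\in C\setminus L\subset W$ by Lemma 3.1. We now construct a continuous function $\rho:\Theta\to\mathbb R_+$ such that

$$[0,\rho(\theta)]\,\theta\subset W\ \text{ for }\theta\in\Theta,\qquad \rho(\theta)\theta\notin C\ \text{ for }\theta\in D. \tag{3.4}$$

If $D=\emptyset$, take $\rho=0$. Otherwise, let $\theta\in D$. As $\theta\notin N$, the ray $\mathbb R_+\theta$ meets $C$ in a compact segment, possibly $\{0\}$. This segment misses $L$, because $\theta\notin\Gamma$ and $0\notin L$, so it lies in $W$. Since $W$ is open and $C$ is closed, there are $t_\theta>0$ and a neighborhood $U_\theta$ of $\theta$ in $\Theta$ such that

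$$[0,t_\theta]\,\theta'\subset W\quad\text{and}\quad t_\theta\theta'\notin C\qquad\text{for all }\theta'\in U_\theta .$$

Choose a continuous $\chi_\theta:\Theta\to[0,1]$ that vanishes outside $U_\theta$ and equals $1$ near $\theta$. By compactness, there are finitely many $\theta_j\in D$ with $\max_j\chi_{\theta_j}=1$ on $D$. Define

$$\rho:=\max_jt_{\theta_j}\chi_{\theta_j}.$$

If $\rho(\theta)>0$, then for some $j$ we have $\theta\in U_{\theta_j}$ and $\rho(\theta)\le t_{\theta_j}$. This gives the first part of (3.4). If $\theta\in D$, then for some $j$ we have $\theta\in U_{\theta_j}$ and $\rho(\theta)\ge t_{\theta_j}$. This gives the second part, because $C$ is convex and contains $0$.

Finally, put $z(0):=0$ and

$$z(v):=\frac{\rho(v/\|v\|)}{\max\{\eta,\|v\|\}}\,v\quad(v\in V\setminus\{0\}),\qquad g:=J\circ z .$$

The map $g$ is continuous, and it takes values in $S_\varepsilon$ by (3.4). By (2.2),

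$$\langle g(v),z(v)\rangle\ge\|g(v)\|^2 .$$

As $z(v)$ is a nonnegative multiple of $v$, it follows that $\langle g(v),v\rangle>0$ if $z(v)\notin C$, while $g(v)=0$ if $z(v)\in C$. So all the terms in (3.1) are nonnegative.

A unit vector of $Z$ has a component with $\operatorname{dist}(v_i,\Gamma)\ge\eta$. This component satisfies $\eta\le\|v_i\|\le1$, and $\theta:=v_i/\|v_i\|$ belongs to $D$. Hence $z(v_i)=\rho(\theta)\theta\notin C$, and the corresponding term in (3.1) is positive. □

**Theorem 3.2** *Let $k\ge0$ and $m,d\ge1$ be integers such that $\dim S\le k$ and $d\le\operatorname{adim}(\operatorname{dom}A)$. If*

$$m(d-k)>\min\{d,\operatorname{adim}(Ax)\}, \tag{3.5}$$

*then $(F_m)$ holds at $x$.*

*Proof* Suppose not, and take $E,V,Z,g$ from Lemma 3.2. Let $Y\subset S\cup\{x\}$ be the image under $g$ of the unit ball of $V$. The set $Y$ is compact, and $Y\setminus\{x\}$ is a countable union of compact subsets of $S$. Thus $\dim Y\le k$ by Lemma 2.1(i). Lemma 2.1(ii) and (3.5) give

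$$\dim Y^m\le mk<md-\dim E=\dim Z .$$

Define $G$ on the unit ball of $Z$ by $G(v):=(g(v_1),\dots,g(v_m))\in Y^m$. Let $\pi:Y^m\to Z$ send $(y_i)$ to the orthogonal projection of $(y_i-x)$ onto $Z$. By (3.1) and compactness, there is $\delta>0$ such that $\langle\pi(G(v)),v\rangle\ge\delta$ on the unit sphere of $Z$.

Lemma 2.1(iii) provides a continuous $\pi':Y^m\to Z\setminus\{0\}$ with $\|\pi'-\pi\|_\infty<\delta$. Then $\pi'\circ G$ has no zero, although $\langle\pi'(G(v)),v\rangle>0$ on the unit sphere. This contradicts Brouwer's theorem. □

Formula (1.2) is the case $S=\emptyset$, $k=0$, $d=1$, $m=2$. The next example gives the matching lower bound.

*Example 3.2* For $r\ge1$, let

$$X_r:=\Big\{y=(y_0,\dots,y_r)\in\mathbb R^{r+1}:\sum_iy_i=0\Big\},\qquad f_r(y):=\max_iy_i ,$$

and let $a_0,\dots,a_r$ be the orthogonal projections of the coordinate vectors onto $X_r$. They are the vertices of a simplex $\Delta_r$ with barycenter $0$. We have

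$$\partial f_r(y)=\operatorname{co}\{a_i:i\in I(y)\},\qquad I(y):=\{i:y_i=f_r(y)\}.$$

No facet of $\Delta_r$ contains $0$. Consequently,

$$0\notin\operatorname{co}\big(\partial f_r(y^1)\cup\dots\cup\partial f_r(y^m)\big)\quad\text{if}\quad I(y^1)\cup\dots\cup I(y^m)\ne\{0,\dots,r\}. \tag{3.6}$$

Now let $m,c\ge1$ and $r:=mc\le n$. On $\mathbb R^n=X_r\times\mathbb R^{n-r}$, let $A$ be the subdifferential of $(y,u)\mapsto f_r(y)$, and put

$$S:=\{(y,u):|I(y)|\ge c+1\}.$$

This set lies in finitely many subspaces of codimension $c$, so $\dim S\le n-c$. The operator $A$ takes finitely many values, all closed. Hence $L_S(x)$ is contained in the union of the values taken outside $S$. Since $m$ sets of at most $c$ elements cannot cover $mc+1$ indices, (3.6) gives $0\notin\operatorname{co}_mL_S(x)$. As $\mathrm N(x)=\{0\}$, formula $(F_m)$ fails at every $x\in\{0\}\times\mathbb R^{n-mc}$.

**Corollary 3.1** *Let $1\le c\le n$. Consider all maximal monotone operators $A$ on $\mathbb R^n$ with $\operatorname{int}(\operatorname{dom}A)\ne\emptyset$ and all sets $S$ with $\dim S\le n-c$.*

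(i) *The least $m$ for which $(F_m)$ holds throughout $\operatorname{dom}A$, for all such $A$ and $S$, is $\lfloor n/c\rfloor+1$.*

(ii) *If $1\le m\le n/c$, the points of $\operatorname{dom}A$ where $(F_m)$ fails form a set of Hausdorff dimension at most $n-mc$. This bound is attained.*

*Proof* By Theorem 3.2 with $d=n$ and $k=n-c$, formula $(F_m)$ can fail only where $\operatorname{adim}(Ax)\ge mc$. There are no such points if $mc>n$. If $mc\le n$, they form a set of Hausdorff dimension at most $n-mc$, by [2, Theorem 2.2]. Example 3.2 gives both lower bounds. □

**Corollary 3.2** *If $\operatorname{adim}(\operatorname{dom}A)=\infty$ and $\dim S<\infty$, then $(F_2)$ holds at every point of $\operatorname{dom}A$.*

*Proof* Choose $k\ge0$ with $\dim S\le k$, and apply Theorem 3.2 with $d=2k+1$. □

Finite dimension cannot be replaced here by compactness, however many limits are allowed.

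*Example 3.3* Let $(e_j)_{j\ge1}$ be the canonical basis of $\ell^2$, and put

$$S:=\bigcup_{l\ge1}\big(\operatorname{span}\{e_1,\dots,e_l\}\cap\mathrm B(0,1/l)\big).$$

This set is compact, being a union of compact sets that contain $0$ and shrink to it. Define

$$q(z):=\sup_{j\geq1}\frac{|z_j|}{j},\qquad\varphi(y):=\sup_{\|z\|\le1}\Big\{\langle y,z\rangle-\tfrac12q(z)^2\Big\}.$$

The function $\varphi$ is convex and $1$-Lipschitz. By conjugacy, $\partial\varphi(y)$ is the set of maximizers in its definition. In particular, $\partial\varphi(0)=\{0\}$.

Suppose that $z\in\partial\varphi(y)$ and $\|z\|<1$. Then $y\in t\,\partial q(z)$, where $t:=q(z)<1$. If $t=0$, then $y=0$. If $t>0$, then near $z$ the function $q$ is the maximum of finitely many of the forms $\pm\langle e_j,\cdot\rangle/j$, and every active index satisfies $j\le1/t$. With $l:=\lfloor1/t\rfloor$, we obtain

$$y\in\operatorname{span}\{e_1,\dots,e_l\},\qquad\|y\|\le t\le1/l .$$

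In both cases $y\in S$. Thus all subgradients at points outside $S$ have norm one. For $A=\partial\varphi$ we have $L_S(0)\subset A0=\{0\}$, and therefore $L_S(0)=\emptyset$.

We now give a condition for $(F_2)$ that covers sets of much larger dimension.

**Theorem 3.3** *Let $d$ be an integer with $1\le d\le\operatorname{adim}(\operatorname{dom}A)$. If, for some $\varepsilon>0$, there is a continuous injection $S_\varepsilon\to\mathbb R^{d-1}$, then $(F_2)$ holds at $x$. More generally, it suffices that for some $j\ge0$ there be a continuous injection*

$$h:S_\varepsilon\times[-1,1]^j\to\mathbb R^{d-1+j}.$$

*Proof* Suppose that $(F_2)$ fails, and take $V$ and $g$ from Lemma 3.2. For a unit vector $v\in V$, the pair $(v,-v)/\sqrt2$ is a unit vector of $Z$. Hence (3.1) yields

$$g(v/\sqrt2)\ne g(-v/\sqrt2). \tag{3.7}$$

The unit sphere of $V\times\mathbb R^j$ has dimension $d-1+j$. By the Borsuk–Ulam theorem, it contains a point $(v,t)$ with

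$$h\big(g(v/\sqrt2),t\big)=h\big(g(-v/\sqrt2),-t\big).$$

Injectivity of $h$ gives $t=0$, so that $\|v\|=1$, and also $g(v/\sqrt2)=g(-v/\sqrt2)$. This contradicts (3.7). □

**Corollary 3.3** *Let $H=\mathbb R^n$.*

(i) *If $\operatorname{int}(\operatorname{dom}A)\neq\emptyset$ and $S\cup\{x\}$ lies in a subset of $\mathbb R^n$ that is a topological $(n-1)$-manifold, then $(F_2)$ holds at $x$.*

(ii) *Let $\varphi:\mathbb R^n\to\mathbb R$ be convex, let $\Sigma$ be its set of points of nondifferentiability, and let $x\in\Sigma$. If a neighborhood of $x$ in $\Sigma$ embeds in $\mathbb R^{n-1}$, then every element of $\partial\varphi(x)$ is a convex combination of two limiting gradients of $\varphi$ at $x$.*

*Proof* Apply Theorem 3.3 with $d=n$. In (i), use a chart at $x$. In (ii), take $A=\partial\varphi$ and $S=\Sigma$. □

## 4 Cones over Finite Complexes

In this section we examine the necessity of the embedding condition in Theorem 3.3. A nonempty finite simplicial complex $P$ is identified with its underlying polyhedron, and $\operatorname{cone}P$ denotes the compact topological cone over it. Every non-isolated point of a polyhedron has a neighborhood of this form.

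**Definition 4.1** The complex $P$ is *$n$-removable* if $(F_2)$ holds at $x$ whenever $A$ is maximal monotone on $\mathbb R^n$, $\operatorname{int}(\operatorname{dom}A)\ne\emptyset$, $x\in\operatorname{dom}A$, and $S\cup\{x\}$ is homeomorphic to a subset of $\operatorname{cone}P$, with $x$ corresponding to the apex.

If $P$ contains a homeomorphic copy of a complex that is not $n$-removable, then $P$ is not $n$-removable either. When the vertices of $P$ lie in $\{0,\dots,n\}$, a *nonface* is a subset of $\{0,\dots,n\}$ that is not a face of $P$. The empty set counts as a face.

**Lemma 4.1** *If the vertices of $P$ lie in $\{0,\dots,n\}$ and any two nonfaces intersect, then $P$ is not $n$-removable.*

*Proof* We use the notation of Example 3.2. Every $y\in X_n$ has a unique representation $y=-\sum_it_ia_i$ with $\min_it_i=0$, namely $t_i=f_n(y)-y_i$. The set $\{i:t_i>0\}$ is the complement of $I(y)$. Let $S$ consist of those $y$ for which this set is a face of $P$. The coordinates $(t_i)$ identify the neighborhood $\{y\in S:\sum_it_i\le1\}$ of $0$ in $S$ with a subset of $\operatorname{cone}P$, and they send $0$ to the apex.

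If $y,y'\notin S$, the complements of $I(y)$ and $I(y')$ are nonfaces, so they intersect. As in Example 3.2, relation (3.6) gives $0\notin\operatorname{co}_2L_S(0)$ for $A=\partial f_n$, whereas $0\in A0$. □

**Lemma 4.2** *The graph $K_{3,3}$ is not $4$-removable.*

*Proof* On $X_2\times X_2$, let $A$ be the subdifferential of $(y,y')\mapsto f_2(y)+f_2(y')$. Put

$$Y:=\bigcup_{i=0}^2\mathbb R_+(-a_i),\qquad S:=Y\times Y .$$

The set $S$ is the union of the nine sectors spanned by $(-a_i,0)$ and $(0,-a_j)$. It therefore meets the unit ball in a copy of $\operatorname{cone}K_{3,3}$ with apex $0$.

Outside $Y$, the subdifferential of $f_2$ is a single vertex of $\Delta_2$. Hence every $p\in L_S(0)$ lies in $\Delta_2\times\Delta_2$ and has a vertex as one of its two components. Suppose that $0=\lambda p+(1-\lambda)p'$ with $p,p'\in L_S(0)$ and $\lambda\in[0,1]$. All barycentric coordinates of $0$ in $\Delta_2$ equal $1/3$. Looking at a component in which $p$ is a vertex, we get $\lambda\le1/3$. Likewise $1-\lambda\le1/3$, which is absurd. Thus $0\in A0\setminus\operatorname{co}_2L_S(0)$. □

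**Theorem 4.1** *Let $n\ge2$. Assume that $n\le4$, or that $P$ has at most $n+1$ vertices. Then the following assertions are equivalent:*

(i) *$P$ is $n$-removable;*

(ii) *$\operatorname{cone}P$ embeds in $\mathbb R^{n-1}$;*

(iii) *$P$ embeds in $\mathbb S^{n-2}$.*

*In particular, a finite graph is $4$-removable if and only if it is planar.*

*Proof* Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 3.3. We assume that (iii) fails and show that (i) fails.

Suppose first that the vertices of $P$ lie in $\{0,\dots,n\}$. We use an observation from [9]. If there were two disjoint nonfaces, we could enlarge them to a partition $\{0,\dots,n\}=G_1\cup G_2$ into nonfaces. Then $P$ would lie in the join of the boundaries of the simplices on $G_1$ and $G_2$. This join is a sphere of dimension $|G_1|+|G_2|-3=n-2$, contrary to our assumption. So any two nonfaces intersect, and Lemma 4.1 applies.

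Suppose now that $n\le4$. Let $Q_l$ be the disjoint union of $\mathbb S^l$ and a point. We triangulate it as the boundary of the simplex on $\{0,\dots,l+1\}$ together with the isolated vertex $l+2$. Its minimal nonfaces are $\{0,\dots,l+1\}$ and the pairs $\{i,l+2\}$, and any two of them intersect. The complex $\operatorname{cone}Q_l$ has one more vertex and the same minimal nonfaces. By Lemma 4.1, $Q_l$ is not $(l+2)$-removable and $\operatorname{cone}Q_l$ is not $(l+3)$-removable. The same lemma shows that $K_5$ is not $4$-removable, since each of its nonfaces contains at least three of its five vertices.

If $n=2$, then $P$ has at least three points, so it contains $Q_0$.

If $n=3$ and $P$ has a $2$-simplex or a vertex of degree at least three, then it contains the tripod $\operatorname{cone}Q_0$. Otherwise $P$ is a disjoint union of points, arcs and circles. As it does not embed in $\mathbb S^1$, it contains a circle and a further point, that is, a copy of $Q_1$.

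If $n=4$, we use the extension of Kuratowski's theorem due to Mardešić and Segal [13]. It states that a compact polyhedron which does not embed in the plane contains a homeomorphic copy of $K_5$, of $K_{3,3}$, of $\mathbb S^2$, or of a disk with a segment attached at its center. The last space is $\operatorname{cone}Q_1$. If $P$ contains a copy of $\mathbb S^2$, it contains a further point because (iii) fails, and so it contains $Q_2$. Together with Lemma 4.2, this covers all cases. □

The restriction on $n$ and $P$ cannot simply be dropped.

*Example 4.1* Let $P$ be a triangulation of the Poincaré homology $3$-sphere. By the double suspension theorem of Cannon and Edwards [6], the double suspension of $P$ is homeomorphic to $\mathbb S^5$. It contains $\operatorname{cone}P\times[-1,1]$ as a proper subset, so this product embeds in $\mathbb R^5$. Theorem 3.3 with $d=5$ and $j=1$ shows that $P$ is $5$-removable.

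However, $\operatorname{cone}P$ does not embed in $\mathbb R^4$. Suppose that it does, and identify the image minus the apex with $P\times(0,1]$. Let $U$ be a punctured open ball centered at the apex and disjoint from $P\times\{1\}$. The nonempty set $U\cap(P\times(0,1))$ is closed in $U$ by compactness of the cone, and open by invariance of domain. Hence it equals $U$, and for small $t>0$,

$$P\times(0,t)\subset U\subset P\times(0,1).$$

The composite inclusion is a homotopy equivalence, and $U$ is simply connected. Thus $P$ is simply connected, which is false.

We do not know a description of all $n$-removable complexes for $n\ge5$.

## 5 Prox-Regular Analysis

We finish with the two-point formula for normal cones obtained in [10, Theorem 4.1]. Let $\Omega\subset\mathbb R^n$ be closed, and let $\mathrm N^P_\Omega(y)$ be its proximal normal cone at $y$, taken to be empty if $y\notin\Omega$. For $r>0$, the set $\Omega$ is *uniformly $r$-prox-regular* if

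$$\langle\nu,y'-y\rangle\le\frac{\|\nu\|}{2r}\|y'-y\|^2\qquad\text{for all }y,y'\in\Omega,\ \nu\in\mathrm N^P_\Omega(y). \tag{5.1}$$

In this case $\mathrm N^P_\Omega$ has a closed graph and coincides with the limiting normal cone. The tangent cone $\mathrm T_\Omega(y)$ is the polar of $\mathrm N^P_\Omega(y)$.

**Theorem 5.1** *Let $n\ge2$, let $\Omega\subset\mathbb R^n$ be uniformly $r$-prox-regular, and let $x\in\operatorname{bd}\Omega$ satisfy $\operatorname{int}\mathrm T_\Omega(x)\ne\emptyset$. Then*

$$\mathrm N^P_\Omega(x)=\operatorname{co}_m\Big\{\operatorname*{Limsup}_{y\to x,\ y\notin S\cup\{x\}}\mathrm N^P_\Omega(y)\Big\} \tag{5.2}$$

*in each of the following cases:*

(i) *$\dim S\le n-1-c$, where $1\le c\le n-1$, and $mc\ge n$;*

(ii) *$m=2$ and $S_\varepsilon$ admits a continuous injection into $\mathbb R^{n-2}$ for some $\varepsilon>0$.*

*The condition $mc\ge n$ in* (i) *is optimal, even for convex polyhedra.*

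*Proof* The inclusion "$\supset$" holds because $\mathrm N^P_\Omega$ has a closed graph and convex values.

For the converse, note that $\mathrm N_\Omega^P(x)$ is pointed. By [17, Exercise 9.42], we may choose orthonormal coordinates in which $x=0$ and $\Omega$ coincides near $0$ with the epigraph of an $\ell$-Lipschitz function $f:\mathbb R^{n-1}\to\mathbb R$. For $u$ in a small open ball $U$ centered at $0$,

$$\mathrm N^P_\Omega(u,f(u))=\mathbb R_+\big(\partial_Lf(u)\times\{-1\}\big), \tag{5.3}$$

where the limiting subdifferential $\partial_Lf(u)$ is nonempty and contained in $\mathrm B(0,\ell)$ [17, Theorems 8.9 and 9.13]. With $\kappa:=(1+\ell^2)^{3/2}/(2r)$, inequality (5.1) gives

$$f(u')\ge f(u)+\langle\xi,u'-u\rangle-\kappa\|u'-u\|^2\qquad(u,u'\in U,\ \xi\in\partial_Lf(u)).$$

Hence $f+\kappa\|\cdot\|^2$ is convex and Lipschitz on $U$. It extends to a finite convex function $\psi$ on $\mathbb R^{n-1}$, and $\partial\psi(u)=\partial_Lf(u)+2\kappa u$ for $u\in U$.

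Let $S':=\{u\in U:(u,f(u))\in S\}$. The map $u\mapsto(u,f(u))$ embeds $S'$ in $S$ and $S'\cup\{0\}$ in $S\cup\{x\}$. We apply Theorem 3.2 in case (i), and Theorem 3.3 in case (ii), to $\partial\psi$ and $S'$ with $d=n-1$. It follows that every $\xi\in\partial_Lf(0)$ is a convex combination of $m$ limits $\xi_i$ of subgradients of $f$, taken at points outside $S'\cup\{0\}$ that tend to $0$. For $t\ge0$, the vector $t(\xi,-1)$ is the same convex combination of the vectors $t(\xi_i,-1)$. By (5.3), this proves (5.2).

Finally, suppose that $mc\le n-1$. Take the function and the set of Example 3.2 in $\mathbb R^{n-1}$. Let $\Omega$ be the epigraph of this function, and lift the set to its graph. At $x=0$, every element of the upper limit in (5.2) has the form $t(\xi,-1)$, where $t\ge0$ and $\xi$ lies in a face of $\Delta_{mc}\times\{0\}$ with at most $c$ vertices. By (3.6), the normal $(0,-1)$ is not a convex combination of $m$ such vectors. □
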